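# Bounded solutions to group equations and the group order required for exact lifting

Claude

*Autonomous unpublished manuscript*

**Abstract** Jach, Köppe and Weismantel derive simultaneous lifting coefficients from the irreducible solutions of a group relaxation. These coefficients are exact for the relaxation only. We add one Lagrange multiplier per equation and determine how large the group must be to make them exact for the integer program itself. Consider a bounded pure integer program with $r$ independent equations whose largest absolute maximal minor is $D$. We show that every lifting of an inequality that is tight at a feasible point arises from a group of order $O_r(D^{r+1})$, regardless of the number of variables, the bounds and the right-hand side. The group depends on the lifted inequality only through an ordered basis, and it is cyclic whenever Gomory's group of that basis is. If all equations are read modulo the same number, a suitable modulus of size $O_r(D^2)$ suffices. For every $r$, both bounds are optimal up to factors depending only on $r$, even for facets.

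**Keywords:** group relaxation – irreducible group solutions – simultaneous lifting – Lagrangian duality

## 1 Introduction

Group relaxations go back to Gomory (1969), who read the equations of an integer program modulo the lattice $L(B)$ generated by a basis $B$ of the constraint matrix. The result is an equation in the group $G_B=\mathbb Z^r/L(B)$ of order $|\det B|$. In general this step loses information. We ask how much larger the group has to be if no valid inequality is to be lost.

Throughout, we consider a nonempty polytope
$$P=\operatorname{conv}\{x\in\mathbb Z^n: Ax=b,\ 0\le x\le u\}\tag{1}$$
with integral data, where $A\in\mathbb Z^{r\times n}$ has rank $r\ge1$. A *basis* consists of $r$ linearly independent columns of $A$, and $D$ is the largest absolute determinant of a basis.

Let $S\subseteq N=\{1,\dots,n\}$ and $P_S=P\cap\{x:x_{N\setminus S}=0\}$. Let $\pi_S^\top x_S\le\pi_0$ be valid for $P_S$ and tight at an integer point $x^*\in P_S$. The *lifting vectors* of this inequality form the polyhedron
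$$Q=\{y\in\mathbb R^{N\setminus S}:\pi_S^\top x_S+y^\top x_{N\setminus S}\le\pi_0\ \ \forall x\in P\}.$$

**Definition 1.** For a lattice $\Lambda\subseteq\mathbb Z^r$ of finite index, put
$$R_\Lambda=\{x\in\mathbb Z^n:Ax-b\in\Lambda,\ 0\le x\le u\},\qquad P_\Lambda=\operatorname{conv}(R_\Lambda)\cap\{x:Ax=b\}.$$
A nonzero $z\in\mathbb Z^n$ with $Az\in\Lambda$ is *irreducible* if it is not a sum of two such vectors lying in a common orthant. Let $Q_\Lambda$ be the set of all $y$ for which some $\lambda\in\mathbb R^r$ satisfies
$$\pi_S^\top z_S+y^\top z_{N\setminus S}\le\lambda^\top Az\quad\text{for all irreducible $z$ with }0\le x^*+z\le u.\tag{2}$$

The irreducible vectors are the preimages of the irreducible homogeneous solutions of the master equation in the group $\mathbb Z^r/\Lambda$. Theorem 12 of Jach et al. (2006) states that, for diagonal $\Lambda$, every solution of (2) with $\lambda=0$ belongs to $Q$. By the Smith normal form, every $\Lambda$ becomes diagonal after unimodular row operations. Our aim is a converse to their theorem, and for this the multipliers are needed.

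**Example 2.** Take $x_1-x_2=0$ with $0\le x_1,x_2\le M$, where $M\ge1$. Lift $x_1\le0$ from $S=\{1\}$ at $x^*=0$. Then $D=1$ and $Q=(-\infty,-1]$. For any modulus $m\le M$, the irreducible vector $(m,0)$ makes (2) infeasible when $\lambda=0$. With $\lambda=1$, all of $Q$ is obtained.

**Property 3.** *A vector $y$ lies in $Q_\Lambda$ if and only if its lifted inequality is valid for $P_\Lambda$. In particular, $Q_\Lambda\subseteq Q$.*

*Proof.* Put $\pi=(\pi_S,y)$. By linear programming duality, validity for $P_\Lambda$ means that $\pi^\top x-\lambda^\top(Ax-b)\le\pi_0$ holds on $R_\Lambda$ for some $\lambda$. Equivalently, $\pi^\top z\le\lambda^\top Az$ for all $z\in R_\Lambda-x^*$. As in Jach et al. (2006), each such $z$ is a sum of irreducible vectors from a common orthant, and these also lie in $R_\Lambda-x^*$. □

The combination of group relaxations with multipliers was studied by Fisher and Shapiro (1974). Bell (1973) and Bell and Shapiro (1977) proved that a sufficiently large group closes the duality gap.

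Recently, Ligthart (2026, Theorem 1), extending work of Eisenbrand and Rothvoss (2026), proved that value functions of separable convex integer programs are periodically convex. If the entries of $A$ are at most $\Delta$ in absolute value, this gives $P_{M\mathbb Z^r}=P$ for a modulus $M=2^{O((\sqrt r\Delta)^r)}$. To our knowledge, this is the best earlier bound that is independent of $n$, $b$ and $u$. As noted there, a period that serves all such programs and objectives must be $2^{\Omega(\Delta^r)}$.

We let the group depend on the inequality and determine the worst-case group order for each fixed $r$. Theorem 8 shows that $Q$ is the union of the sets $Q_\Lambda$ over groups of order $O_r(D^{r+1})$. It is also the union over $D$ consecutive common moduli of size $O_r(D^2)$. Since $D\le(\sqrt r\Delta)^r$, these bounds are polynomial in $\Delta$ for fixed $r$. Theorem 10 shows that neither exponent can be lowered, even if all smaller groups are used together.

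Section 2 shows how to repair a solution of a congruence without violating its bounds. Section 3 applies this to lifting. Our use of the Steinitz lemma follows Eisenbrand and Weismantel (2020), with the usual normalization by a basis of maximum determinant. Repairing a rounded solution from a reserve of variables is a known device for dense subset sum (Galil and Margalit, 1991; Chen et al., 2026a). Chen et al. (2026b) combine it with reduced costs to obtain a fast algorithm for bounded integer programs. We prove the version needed here directly.

## 2 Bounded solutions to group equations

Let $(a^i)_{i\in I}$ be a finite family of vectors, each equal to a column of $A$ up to sign. For $J\subseteq I$ and $z\in\mathbb R^J$, write $a(z)=\sum_{i\in J}z_ia^i$. Vectors are extended by zeros when necessary, and $\mathbf 1_X$ is the incidence vector of $X$.

Fix a linearly independent, possibly empty, set $B$ of columns with span $U\ne\mathbb R^r$. Let $D_B$ be the largest absolute determinant of a basis containing $B$, and fix a basis attaining it. Expand $t\in\mathbb R^r$ in this basis, and let $\|t\|$ be the largest absolute value of a coordinate outside $B$. This is a norm on $\mathbb R^r/U$, and Cramer's rule gives $\|a^i\|\le1$.

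The function $\|\cdot\|$ is also defined on the group $\Gamma=\mathbb Z^r/L(B)$. Put
$$\Omega=\{g\in\Gamma:\|g\|\le4r\},\qquad\gamma=(8r+1)^r.$$
The basis columns outside $B$ generate a subgroup of index $D_B$ in $\Gamma$. Each of its cosets meets $\Omega$ in at most $\gamma$ elements, so $|\Omega|\le\gamma D_B$.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): in a normed space of dimension at most $r$, a finite zero-sum sequence of vectors of norm at most $1$ can be ordered so that all partial sums have norm at most $r$. We first collect three standard facts.

**Property 4.**

*(i) For $\xi\in[0,1]^J$ there is $y\in\{0,1\}^J$ with $\|a(\xi-y)\|\le r$. If $\|\xi\|_1$ is an integer and $w\ge0$ is given, we may also require $w^\top y\le w^\top\xi$ and $\|\xi\|_1-r\le\|y\|_1\le\|\xi\|_1$.*

*(ii) A finite sequence in $\Gamma$ with terms of norm at most $1$ and sum of norm at most $2r$ can be ordered so that all partial sums lie in $\Omega$. It has a subsequence with the same sum and fewer than $\gamma D_B$ terms.*

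*(iii) For $Y\subseteq I$ and an integer $k\ge1$ there is $T\subseteq Y$ with $|T|\le rk$ and the following property. For each $\nu\in\mathbb R^{Y\setminus T}$ there is $\theta\in\mathbb R^T$ with $a(\theta)\equiv a(\nu)\pmod U$ and $\|\theta\|_\infty\le\|\nu\|_1/k$.*

*Proof.* (i) Round down a vertex of $\{\xi'\in[0,1]^J:a(\xi')=a(\xi)\}$. For the second assertion, add the equation $\sum\xi'_i=\sum\xi_i$ and take a vertex minimizing $w^\top\xi'$. It has at most $r+1$ fractional coordinates. Their sum is an integer, and hence at most $r$.

(ii) Subtract the mean from every term and apply the Steinitz lemma in $\mathbb R^r/U$. The original partial sums then have norm at most $2r+2r$. Apply this to a shortest subsequence with the given sum. Its partial sums, including the empty one, are distinct elements of $\Omega$.

(iii) Remove from $Y$ a subset whose image in $\mathbb R^r/U$ is a basis of maximum volume for the span of the image of $Y$. Do this $k$ times, always with the remaining set. By Cramer's rule, each vector left at the end is, modulo $U$, a combination of each removed subset with coefficients in $[-1,1]$. Average these $k$ representations. □

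Next we find a small set of variables that can correct every short error in a suitable subgroup.

**Theorem 5.** *For every $Y\subseteq I$ there are a subgroup $H\subseteq\Gamma$, a set $T\subseteq\{i\in Y:a^i\in H\}$ and a vector $\bar y\in\{0,1\}^T$ such that:*

*(i) $|T|+|\{i\in Y:a^i\notin H\}|\le(3^r+1)\gamma D_B$;*

*(ii) every $g\in H$ with $\|g\|\le r$ equals $a(y-\bar y)$ in $\Gamma$ for some $y\in\{0,1\}^T$.*

*Proof.* Choose $H$ to minimize
$$\Psi(H)=|\{i\in Y:a^i\notin H\}|+(3^r+1)|\Omega\cap H|.$$
We may assume that $H$ is generated by the $a^i$, $i\in Y$, that it contains.

Start with $T=\emptyset$ and $\Sigma=\{0\}$. Suppose that some $i\in Y\setminus T$ with $a^i\in H$ and some sign $\sigma$ satisfy $(\Sigma+\sigma a^i)\cap\Omega\not\subseteq\Sigma$. Then add these elements to $\Sigma$ and add $i$ to $T$. Put $\bar y_i=0$ if $\sigma=1$, and $\bar y_i=1$ otherwise. Repeat as long as possible.

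Every element of $\Sigma$ has the form required in (ii). Also $|T|<|\Omega\cap H|$, so $\Psi(H)\le\Psi(\Gamma)$ gives (i).

Let $H'$ be generated by the $a^i\in H$ with $i\in Y\setminus T$. An element $g\in H'$ with $\|g\|\le r$ is a sum of these generators and their negatives. By Property 4(ii), the partial sums can be kept in $\Omega$. By the stopping rule they all lie in $\Sigma$. It therefore suffices to show $H'=H$.

Otherwise some $a^i$ lies in $H\setminus H'$. Let $E=\{g\in H':\|g\|\le4r-1\}$. We can split $\Omega$ into at most $3^r$ parts of diameter at most $8r/3\le4r-1$. Taking differences within each part gives $|\Omega\cap H'|\le3^r|E|$. On the other hand, $a^i+E\subseteq\Omega\cap(H\setminus H')$. Consequently,
$$(3^r+1)\bigl(|\Omega\cap H|-|\Omega\cap H'|\bigr)\ge|\Omega\cap H|>|T|.$$
Passing from $H$ to $H'$ increases the first term of $\Psi$ by at most $|T|$. Thus $\Psi(H')<\Psi(H)$, a contradiction. □

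The following theorem says that any sufficiently large set of binary variables can imitate unbounded integer variables on some of its columns.

**Theorem 6.** *Let $K\ge(3^r+1)\gamma$ be an integer. Let $X\subseteq I$ satisfy $|X|>3r^2KD_B$ and $a^i\notin U$ for all $i\in X$. Then there is a nonempty $E\subseteq X$, whose vectors are linearly independent modulo $U$, with the following properties. Here $B^+$ denotes $B$ together with the columns corresponding to $E$.*

*(i) For every $\nu\in\mathbb R^E$ with $\|\nu\|_1\le KD_B$ there is $\theta\in[-1,1]^X$ with $a(\theta)\equiv a(\nu)\pmod U$.*

*(ii) Let $b\in\mathbb Z^r$ and $X\subseteq J\subseteq I$. Suppose that $\xi\in[0,1]^J$ equals $\frac12$ on $X$ and satisfies $a(\xi)-b\in U$. If some $x\in\{0,1\}^J$ satisfies $a(x)-b\in L(B^+)$, then some $y\in\{0,1\}^J$ satisfies $a(y)-b\in L(B)$.*

*Proof.* Put $k=KD_B$. Starting with $Y=X$, we perform rounds of three operations, each applied to the current set $Y$.

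1. Remove a set $T_1$ given by Property 4(iii).
2. Obtain $H$, $T_2$ and $\bar y$ from Theorem 5. Remove $T_2$ and all $i$ with $a^i\notin H$.
3. Remove a set $T_3$ given by Property 4(iii).

A round removes at most $(2r+1)k\le3rk$ indices. Hence $Y$ is nonempty after $r$ rounds, and the dimension of its span modulo $U$ stays between $1$ and $r$. One of these rounds therefore leaves $W=U+\operatorname{span}\{a^i:i\in Y\}$ unchanged.

Fix that round. Among the indices left at its end, choose $E$ so that its vectors form a basis of $W/U$. The vectors indexed by $E\cup T_2\cup T_3$ lie in $W$, and their classes lie in $H$. The choice of $T_3$ gives (i).

For (ii), replace the values of $\xi$ on $T_2$ by $\bar y$. This change has $\ell_1$-norm at most $k/2$. We compensate for it modulo $U$ by changing each coordinate in $T_1$ by at most $\frac12$. The new vector, still called $\xi$, lies in $[0,1]^J$, equals $\frac12$ on $T_3$, and satisfies $a(\xi)-b\in U$.

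Let $x'$ and $\xi'$ be the restrictions of $x$ and $\xi$ to $J'=J\setminus(T_2\cup T_3)$. Then $a(x'-\xi')\in W$, so
$$a(x'-\xi')\equiv a(\tau)\pmod U\qquad\text{for some }\tau\in\mathbb R^E.$$
Choose $y^0\in\{0,1\}^{J'}$ with $\|a(\xi'-y^0)\|\le r$. The element
$$g=a(x'-y^0)-a(\lfloor\tau\rfloor)$$
is congruent to $a(\xi'-y^0)+a(\tau-\lfloor\tau\rfloor)$ modulo $U$, so $\|g\|\le2r$.

Write each of the two terms defining $g$ as a sum of vectors $\pm a^i$, and select a short subsequence by Property 4(ii). This yields $y^1\in\{0,1\}^{J'}$ and $\nu\in\mathbb Z^E$ with $\|\nu\|_1<\gamma D_B$ and $a(y^1-y^0)-a(\nu)\equiv g\pmod{L(B)}$. It follows that
$$a(y^1-x')\in L(B^+),\qquad a(y^1-\xi')\equiv a(\nu+\tau-\lfloor\tau\rfloor)\pmod U.\tag{3}$$

We have $\|\nu+\tau-\lfloor\tau\rfloor\|_1\le\gamma D_B+r\le k/2$. We may therefore replace $\xi'$ by $y^1$ and compensate on $T_3$ without leaving $[0,1]^J$. Now round the coordinates in $T_3$ by Property 4(i). The result is a binary vector $y^2$ that equals $y^1$ on $J'$ and $\bar y$ on $T_2$, and satisfies $\|b-a(y^2)\|\le r$.

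By (3), the class of
$$b-a(y^2)=(b-a(x))+a(x-y^2)$$
lies in $H$. Theorem 5(ii) removes this error by changing coordinates in $T_2$. □

## 3 Exact simultaneous lifting using group irreducibles

We now describe the groups that give exact coefficients. Define
$$K_j=(3^r+1)\gamma\,(24r^3)^{r-j}\quad(1\le j\le r),\qquad C_r=20r^4K_1.$$
These integers depend only on $r$.

**Definition 7.** Let $B=(v^1,\dots,v^r)$ be an ordered basis, and put $V_i=\operatorname{span}(v^1,\dots,v^i)$, with $V_0=\{0\}$. A lattice $\Lambda\subseteq L(B)$ of finite index is *adapted* to $B$ if, for all $0\le i<r$, $t\in\Lambda\setminus V_i$ and $z\in\mathbb R^n$,
$$Az\equiv t\pmod{V_i}\quad\Longrightarrow\quad\|z\|_1\ge C_rD.$$

**Theorem 8.** *Let $P$ be a nonempty polytope of the form (1), where $A$ has full row rank $r$ and largest absolute maximal minor $D$. Let $Q$ be the set of lifting vectors of an inequality that is valid for $P_S$ and tight at an integer point $x^*\in P_S$.*

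*(i) For every inequality valid for $P$ there is an ordered basis $B$ such that the inequality is valid for $P_\Lambda$ whenever $\Lambda$ is adapted to $B$.*

*(ii) Every ordered basis $B$ has an adapted lattice $\Lambda_B$, depending only on $A$ and $B$, with*
$$|\mathbb Z^r/\Lambda_B|\le(2^r\sqrt r\,C_r)^r\,D^{r+1}$$
*and $\mathbb Z^r/\Lambda_B\cong G_B\times\mathbb Z_q$ for some $q$ coprime to $\det B$. For these lattices,*
$$P=\bigcap_BP_{\Lambda_B}\qquad\text{and}\qquad Q=\bigcup_BQ_{\Lambda_B}.$$

*(iii) With a common modulus for all equations,*
$$Q=\bigcup_{C_rD^2\le m<C_rD^2+D}Q_{m\mathbb Z^r}.$$

*Proof.* Part (i). We construct $B$ from at most $r$ cheap sets of variables, which allow us to turn group solutions into exact solutions. Adaptedness will ensure that, on average, the part of a group solution that we discard costs at least as much as the repair.

*Step 1: Binary form.* Write the inequality as $c^\top x\ge c_0$, and replace each $x_j$ by a sum of $u_j$ binary variables. Let $\xi^*$ be a vertex of the linear relaxation that minimizes the objective. Its set $F$ of fractional coordinates has at most $r$ elements. Complement all variables with $\xi_i^*=1$.

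Keeping the names $x$, $\xi^*$ and $b$, we obtain a family $(a^i)_{i\in I}$ as in Section 2. Now $\xi^*$ is supported on $F$, we have $a(\xi^*)=b\in\mathbb Z^r$, and the original residual $Ax-b$ equals $a(x)-b$. By complementary slackness, the objective is the sum of a constant, a linear function of the residual, and $w^\top x$, where $w\ge0$ and $w_F=0$.

Let $\mathrm{opt}$ be the minimum of $w^\top x$ over the binary solutions of $a(x)=b$. A point of $P_\Lambda$ is represented by finitely many binary vectors $x^l$ and weights $\mu_l>0$ with
$$t^l:=a(x^l)-b\in\Lambda,\qquad\sum_l\mu_l=1,\qquad\sum_l\mu_lt^l=0.\tag{4}$$
We must choose $B$ so that, for adapted $\Lambda$, condition (4) implies
$$\sum_l\mu_lw^\top x^l\ge\mathrm{opt}.\tag{5}$$

*Step 2: The basis.* We construct independent sets of columns $\emptyset=B_0\subsetneq B_1\subsetneq\dots\subsetneq B_k$. Write $U_j=\operatorname{span}B_j$ and $D_j=D_{B_j}$, so that $D=D_0\ge D_1\ge\cdots$.

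Suppose that $B_{j-1}$ is given and $U_{j-1}\ne\mathbb R^r$. Then $j\le r$. Put
$$I_j=\{i\in I\setminus F:a^i\notin U_{j-1}\},\qquad n_j=4r^2K_jD_{j-1}.$$
Using the norm associated with $B_{j-1}$, consider the linear program
$$h_j=\min\{w^\top\zeta:\zeta\in[0,1]^{I_j},\ \|\zeta\|_1=n_j,\ \|a(\zeta)\|\le1\}.\tag{6}$$
If it is infeasible, stop with $k=j-1$.

Otherwise, round an optimal solution by Property 4(i). We obtain between $n_j-r$ and $n_j$ indices, of total cost at most $h_j$, whose vectors have a sum of norm at most $r+1\le2r$. By Property 4(ii), fewer than $\gamma D_{j-1}$ of them have the same sum modulo $L(B_{j-1})$. Deleting these leaves $X_j\subseteq I_j$ with
$$a(\mathbf 1_{X_j})\in U_{j-1},\qquad w^\top\mathbf 1_{X_j}\le h_j,\qquad3r^2K_jD_{j-1}<|X_j|\le n_j.\tag{7}$$
Apply Theorem 6 to $B_{j-1}$, $K_j$ and $X_j$, and let $B_j$ be the resulting set $B^+$. If $U_j=\mathbb R^r$, stop with $k=j$.

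Finally, extend $B_k$ to a basis $B$, ordered so that every $B_j$ is an initial segment. From now on, $\Lambda$ is adapted to $B$ and (4) holds.

*Step 3: Cheap kernel vectors.* We claim that for $0\le j\le k$ there is $\kappa^j\in[0,3r]^I$ with
$$a(\kappa^j)=0,\qquad\kappa^j\ge1\text{ on }X_1\cup\dots\cup X_j,\qquad w^\top\kappa^j\le3\sum_{i\le j}h_i.\tag{8}$$
Take $\kappa^0=0$. For $j\ge1$ we choose $\theta^i\in[-1,1]^{X_i}$ for $i=j,\dots,1$ so that
$$\sigma^i:=\sum_{s=i}^j(2\cdot\mathbf 1_{X_s}+\theta^s)\quad\text{satisfies}\quad a(\sigma^i)\in U_{i-1}.$$
Then $\kappa^j=\sigma^1$ satisfies (8).

By (7) we may start with $\theta^j=0$. Suppose that $a(\sigma^{i+1})\in U_i$. We have
$$\|\sigma^{i+1}\|_1\le3\sum_{s=i+1}^jn_s\le24r^2K_{i+1}D_i.$$
Extend $B_i$ to a basis of absolute determinant $D_i$. Replacing a member of $B_i\setminus B_{i-1}$ by any column of $A$ gives a matrix that still contains $B_{i-1}$. By Cramer's rule, the coordinates of every column on $B_i\setminus B_{i-1}$ are therefore at most $D_{i-1}/D_i$ in absolute value.

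Hence the coordinates of $a(\sigma^{i+1})$ on $B_i\setminus B_{i-1}$ have $\ell_1$-norm at most
$$24r^3K_{i+1}D_{i-1}=K_iD_{i-1}.$$
Theorem 6(i) provides $\theta^i$ with $a(\theta^i)\equiv-a(\sigma^{i+1})\pmod{U_{i-1}}$. Together with (7), this proves the claim.

*Step 4: The cost of a residual.* For $1\le j\le k+1$, let $p_j$ be the sum of the $\mu_l$ with $t^l\notin U_{j-1}$. Suppose that vectors $z^l\in[0,4r]^I$ and $f^l\in[0,1]^F$ satisfy
$$a(z^l)=t^l+a(f^l)\quad\text{for all }l.\tag{9}$$
We claim that, whenever $p_j>0$, program (6) is feasible and
$$p_jh_j\le\frac1{4r^2}\sum_l\mu_lw^\top z^l.\tag{10}$$

Let $\hat z^l$ be the restriction of $z^l$ to $I_j$, and let $\varepsilon^l=f^l-z^l_F$. Then $\|\varepsilon^l\|_1\le4r^2$ and $a(\hat z^l-\varepsilon^l)\equiv t^l\pmod{U_{j-1}}$. If $t^l\notin U_{j-1}$, adaptedness gives
$$\|\hat z^l\|_1\ge C_rD-4r^2\ge4r^2n_j.$$
Put
$$\bar z=\frac1{p_j}\sum_{l:\,t^l\notin U_{j-1}}\mu_l\hat z^l.$$
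All summands are nonnegative, so $\|\bar z\|_1\ge4r^2n_j$. By (4), the corresponding average of the $t^l$ lies in $U_{j-1}$. Hence $\|a(\bar z)\|\le4r^2$.

It follows that $\zeta=n_j\bar z/\|\bar z\|_1$ is feasible for (6), with cost at most $w^\top\bar z/(4r^2)$. This proves (10).

In particular, (9) holds for $z^l=x^l$ and $f^l=\xi^*$. The stopping rule therefore forces $p_{k+1}=0$, so every $t^l$ lies in $U_k$.

*Step 5: Repair.* Fix $l$, and let $j=j(l)\ge0$ be minimal with $t^l\in U_j$. Since $\Lambda\subseteq L(B)$, we have $t^l\in L(B_j)$. Put
$$J=F\cup\operatorname{supp}x^l\cup X_1\cup\dots\cup X_j.$$
Starting from $x^l$, apply Theorem 6(ii) successively for $i=j,\dots,1$, with $\xi=\xi^*+\frac12\mathbf 1_{X_i}$. This choice is allowed by (7) and $X_i\cap F=\emptyset$. We obtain $y^l\in\{0,1\}^J$ with $a(y^l)=b$, and so $w^\top y^l\ge\mathrm{opt}$.

Now set
$$f^l=y^l_F,\qquad z^l=x^l-y^l+f^l+\kappa^{j(l)}.$$
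By (8) and the definition of $J$, we have $0\le z^l\le3r+1\le4r$, and (9) holds. Put $Z=\sum_l\mu_lw^\top z^l\ge0$. From $w_F=0$, (8) and (10) we get
$$Z\le\sum_l\mu_lw^\top x^l-\mathrm{opt}+3\sum_{j=1}^kp_jh_j\le\sum_l\mu_lw^\top x^l-\mathrm{opt}+\frac3{4r}Z.$$
This implies (5) and proves part (i).

Part (ii). Choose a basis $\hat B$ with $|\det\hat B|=D$, and measure lengths by $\|\hat B^{-1}t\|_2$. Every column of $A$ has length at most $\sqrt r$. For an ordered basis $B=(v^1,\dots,v^r)$, let $\rho_s$ be the distance from $v^s$ to $V_{s-1}$. Then $\rho_s\le\sqrt r$ and $\prod_s\rho_s=|\det B|/D$.

By Bertrand's postulate, we can choose distinct primes $q_1,\dots,q_r$ with
$$\sqrt r\,C_rD/\rho_s<q_s\le2^r\sqrt r\,C_rD/\rho_s.$$
Let $\Lambda_B$ be generated by $q_1v^1,\dots,q_rv^r$. If $t\in\Lambda_B\setminus V_i$, its last nonzero coordinate in the basis $B$ has an index $s>i$. Its distance from $V_i$ is thus at least $q_s\rho_s>\sqrt r\,C_rD$. Since $Az$ has length at most $\sqrt r\|z\|_1$, the lattice is adapted.

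Its index is $|\det B|\,q$ with $q=\prod_sq_s$, which gives the stated bound. Each $q_s$ exceeds $D$, so the cyclic group $L(B)/\Lambda_B\cong\mathbb Z_q$ has order coprime to $|G_B|$. Hence $\mathbb Z^r/\Lambda_B\cong G_B\times\mathbb Z_q$. The two identities follow from (i) and Property 3.

Part (iii). For any ordered basis $B$, the given range contains a multiple $m$ of $|\det B|$, and then $m\mathbb Z^r\subseteq L(B)$. Let $t\in m\mathbb Z^r\setminus V_i$, and choose $s>i$ such that $t$ has a nonzero coordinate on $v^s$. Let $\eta(v)$ be the determinant of $B$ with $v^s$ replaced by $v$.

This integral linear form vanishes on $V_i$ and satisfies $|\eta(t)|\ge m\ge C_rD^2$. Its absolute value on every column is at most $D$. Thus $m\mathbb Z^r$ is adapted to $B$, and (i) and Property 3 apply. □

**Remark 9.** The group in part (ii) is cyclic whenever $G_B$ is. If all groups $G_B$ are cyclic, then the irreducible solutions of cyclic groups of order $O_r(D^{r+1})$ determine all lifting vectors, even when there are several equations. This applies, for instance, if $r=1$ or if all nonzero maximal minors of $A$ are squarefree.

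We finally show that both exponents in Theorem 8 are optimal.

**Theorem 10.** *For every $r\ge1$ there are a constant $c_r>0$ and instances of (1) with $6r+2$ variables and arbitrarily large $D$ in which a lifted inequality defines a facet of $P$ with the following property. If any inequality defining this facet is valid for $P_\Lambda$, then*
$$|\mathbb Z^r/\Lambda|\ge c_rD^{r+1}.$$
*If moreover $\Lambda=m\mathbb Z^r$, then $m\ge c_rD^2$. In particular, the intersection of all $P_\Lambda$ of smaller index, or of all $P_{m\mathbb Z^r}$ of smaller modulus, strictly contains $P$.*

*Proof. The instance.* Let $s\ge2^r$ be an integer, and choose primes $s\ge q_0>\dots>q_{r-1}>s/2^r$. Put $p=(r+1)^2s$ and $\nu_i=(i+1)s$ for $0\le i\le r$.

Let $A_0$ be the $r\times(r+1)$ matrix whose rows are the forms
$$pz_0-(p-1)z_1,\qquad z_i-z_{i+1}\quad(1\le i<r).$$
Its integer kernel is generated by $\omega=(p-1,p,\dots,p)$, and $A_0\mathbf 1$ is the first unit vector $e^1$.

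For $0\le i\le r$ we use integer variables $0\le x_i\le s+\nu_i$ and $0\le x_i'\le p$. For each $0\le i<r$ we add four binary variables with the following sizes and costs. Here $\delta_i=3^{-i-1}$, and the function $\varphi$ is defined below.

| variable | $g_{i1}$ | $g_{i2}$ | $g_{i3}$ | $g_{i4}$ |
|---|---|---|---|---|
| size | $\delta_i$ | $q_i+\delta_i$ | $-1-\delta_i$ | $\nu_i-\delta_i$ |
| cost | $0$ | $-1$ | $1$ | $-\varphi(\nu_i)$ |

Write $k=k(g)$ for the total size and $c(g)$ for the total cost. The equations are
$$3^rA_0(x+x'-s\mathbf 1)=3^rk(g)\,e^1.$$
They have integral coefficients and rank $r$. The first row has entries of absolute value at most $3^rp$, and the other rows form $3^r$ times a totally unimodular matrix. One maximal minor of $A_0$ is $\pm p$. Hence
$$p\le D\le r3^{r^2}p.\tag{11}$$

In an integer solution, $k$ is an integer. This forces $g_{i1}+g_{i2}=g_{i3}+g_{i4}$ for all $i$: at the largest index where equality fails, the difference would be a nonzero multiple of $3$. The selected binary variables thus split into pairs, each of size
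$$-1,\qquad q_i-1,\qquad\nu_i\qquad\text{or}\qquad\nu_i+q_i.\tag{12}$$
Moreover, $k\le r(r+1)s<p$, and
$$x+x'=(s+k)\mathbf 1+j\omega\tag{13}$$
for the integer $j=(x_1+x_1'-s-k)/p$.

*The inequality.* Define positive numbers $\alpha_0,\dots,\alpha_r$ by $\alpha_0+\dots+\alpha_i=1/q_i$ for $i<r$ and $\sum_i\alpha_i=1$. Put
$$\varphi(k)=\min\Bigl\{k,\ \sum_i\alpha_i(k-\nu_i)^+\Bigr\},\qquad\vartheta=\sum_i\alpha_i(\omega_i-\nu_i),$$
and consider the affine function
$$\ell_0=\alpha^\top x'-\vartheta j+c(g).$$

Every integer solution satisfies $x_i'\ge(k+j\omega_i-\nu_i)^+$. For $j\ge1$ this gives $\alpha^\top x'-\vartheta j\ge k$. For $j=0$ it gives $\alpha^\top x'\ge\sum_i\alpha_i(k-\nu_i)^+$. For $j<0$ we have $\alpha^\top x'-\vartheta j\ge\vartheta\ge\sum_i\alpha_i(k-\nu_i)^+$, because $k\le p-1$. In all cases, $\ell_0\ge\varphi(k)+c(g)$.

The function $\varphi$ is superadditive. For two nonnegative arguments this follows from convexity on $[0,\infty)$ and $\varphi(0)=0$. Otherwise it follows because $\varphi$ is $1$-Lipschitz and equals the identity on $(-\infty,0]$.

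We have $\varphi(-1)=-1$, $\varphi(q_i-1)=0$ and $\varphi(\nu_i+q_i)=\varphi(\nu_i)+1$. So every pair of size $k'$ in (12) costs exactly $-\varphi(k')$. Superadditivity now shows that $\ell_0\ge0$ on $P$.

Equality holds at the feasible points
$$x^*=(s\mathbf 1,0,0),\qquad x^{**}=(s\mathbf 1+\nu,\ \omega-\nu,\ 0).$$
It also holds at one feasible point for each single pair in (12). For $k=-1$, take $j=1$ and $x'=\omega-\nu-\mathbf 1$. For $k\ge0$, take $j=0$ and $x_i'=(k-\nu_i)^+$.

Let $S$ index the variables $x_i$. Then $P_S=\{x^*\}$, and after scaling, $\ell_0\ge0$ is a lifting of $x_1\le s$.

*The inequality defines a facet.* Moving one unit from $x_i$ to $x_i'$ at $x^*$ gives a point of $P$ with $\ell_0=\alpha_i>0$. So the face is proper.

Let $\ell$ be an affine function vanishing on this face. By (13), and because it vanishes at $x^*$ and $x^{**}$, on $P$ it has the form
$$\beta^\top x'-j\,\beta^\top(\omega-\nu)+c'(g)$$
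with $c'$ linear. Add its values at the tight points for the first and fourth pair in (12), and subtract those for the other two. The terms with $c'$ cancel, leaving
$$q_i(\beta_0+\dots+\beta_i)=\beta_0+\dots+\beta_r\qquad(0\le i<r).$$
Thus $\beta=\sigma\alpha$ for a scalar $\sigma$. On $P$, the function $\ell-\sigma\ell_0$ is then linear in $g$ alone and vanishes on every pair. Hence $\ell=\sigma\ell_0$ on $P$, and the face is a facet.

*The group order.* Suppose that $\ell\ge0$ defines this facet and is valid for $P_\Lambda$. Then $\sigma>0$. By the unit moves at $x^*$, the coefficient of $x_i'$ in $\ell$ exceeds that of $x_i$ by $\sigma\alpha_i$.

By duality, we can add a combination of the equations to $\ell$ so that it becomes nonnegative on $R_\Lambda$. This preserves these differences of coefficients and the zeros at $x^*$ and $x^{**}$.

Let $d\in\mathbb Z^{r+1}$ satisfy $\|d\|_\infty\le s/2^{r+1}$ and $3^rA_0d\in\Lambda$. The four points $x^*\pm(d,0,0)$ and $x^{**}\pm(0,d,0)$ lie in $R_\Lambda$. The linear part of $\ell$ therefore vanishes on $(d,0,0)$ and $(0,d,0)$. Subtracting gives
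$$0=\alpha^\top d=d_r+\sum_{i=0}^{r-1}\frac{d_i-d_{i+1}}{q_i}.$$
The $q_i$ are distinct primes, so $q_i$ divides $d_i-d_{i+1}$. Since $|d_i-d_{i+1}|<q_i$, all these differences vanish, and then $d=0$.

Consequently, the map $d\mapsto3^rA_0d+\Lambda$ is injective on $\{0,\dots,\lfloor s/2^{r+1}\rfloor\}^{r+1}$. Therefore
$$|\mathbb Z^r/\Lambda|\ge(s/2^{r+1})^{r+1}.$$
The vectors with $d_1=\dots=d_r$ are mapped to classes of multiples of $e^1$. For $\Lambda=m\mathbb Z^r$ this gives $m\ge(s/2^{r+1})^2$. By (11), these are the asserted bounds.

Finally, there are only finitely many lattices of bounded index, and every finite linear description of $P$ contains an inequality defining each facet. This gives the last assertion. □

**Conclusions.** Once multipliers are included, lifting with irreducible group solutions reaches every lifting vector of a bounded integer program. For fixed $r$, the required group order is $\Theta(D^{r+1})$ in the worst case. A common modulus for all equations needs size $\Theta(D^2)$, and hence group order $\Theta(D^{2r})$, so it is provably wasteful for $r\ge2$.

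These results are structural. Our constant $C_r=(2r)^{O(r)}$ leads to groups far larger than those tabulated by Jach et al. (2006), and we make no claim about practical performance. The best dependence of the constants on $r$ remains open.
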